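# How Much Else Must Be Equal? When Increasing Concepts Have Monotonic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

If every feature makes a class more likely, all else being equal, must any feature be evidence for the class? This paper answers the question for $d$ binary features, each of which has probability between $\epsilon$ and $1-\epsilon$ given the others. The answer is yes when $1-2\epsilon\le 1/(5\sqrt d)$, and no once $1-2\epsilon$ exceeds a constant multiple of $1/\sqrt d$.

Past this threshold, features must be combined before their evidence points the right way. We prove that the number needed in the worst case is asymptotically $\frac{1-2\epsilon}{2-2\epsilon}\,d$. With fewer, Simpson's paradox can reverse every feature at once, whichever features are held fixed and whatever their values.

## 1 Introduction

What must we know about a feature before trusting it in place of hand labels? Downey and Etzioni [9] describe *Monotonic Features* (MFs) in two ways. Informally, an MF raises the probability of a class "all else being equal." In their formal definition nothing is held equal: $P(y=1\mid x_i=r)$ must increase with $r$. The first property is the kind that a person can supply without seeing data. The second is the one that their learning theorem and their algorithm, MFA, rely on.

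Simpson's paradox [17] shows that the two properties can differ for one feature. The usual explanation is that some other feature is responsible, which suggests that the difference disappears when *all* features point the same way. Familiar models support this view. In a Naive Bayes model the two properties coincide. In a logistic model with positive weights $w$, the label has positive covariance with $w\cdot\mathbf x$, so at least one feature is an MF however the features depend on each other.

This paper shows that the view fails in general, and measures by how much. Suppose each feature has probability between 0.4 and 0.6 given all the others. Then some conjunction or disjunction of about $d/6$ features is an MF. Yet there are noise-free problems in which every increasing function of slightly fewer features is an MF for the *wrong* class.

### 1.1 Contribution

We work under the bounded feature dependence assumption of [9], and obtain three results.

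1. We prove that a conjunction or disjunction of $\lceil\kappa(d+1)\rceil$ features is always an MF for some choice of those features, where $\kappa=(1-2\epsilon)/(2-2\epsilon)$.
2. We prove that a single feature suffices when $1-2\epsilon\le1/(5\sqrt d)$. No assumption is made on the sign of the dependence.
3. We construct problems showing that the constant $\kappa$ in the first result, and the order $1/\sqrt d$ in the second, are optimal.

Section 2 gives definitions. Section 3 states the theorems, proves the positive results, and discusses earlier work. Section 4 contains the construction, and Section 5 concludes.

## 2 Formal Framework

A *problem* is a distribution on examples $\mathbf x\in\{0,1\}^d$ and labels $y\in\{0,1\}$ under which every $\mathbf x$ has positive probability. We write $f(\mathbf x)=P(y=1\mid\mathbf x)$. The features in a set $T$ are denoted $\mathbf x_T$, and all features but the $i$th are denoted $\mathbf x_{-i}$. A *context* $\omega$ is an assignment of values to some features. The remaining features are *free*.

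**Definition 1** *A problem is **increasing** if $f$ is nonconstant and is nondecreasing in every feature.*

**Definition 2** *A problem has **bounded feature dependence** with parameter $\epsilon\in(0,1/2)$ if $\epsilon\le P(x_i=1\mid\mathbf x_{-i})\le1-\epsilon$ for all $i$ and $\mathbf x_{-i}$.*

This is Definition 6 of [9], with weak inequalities. By averaging, the same bounds hold for a free feature in any context. Throughout, we put

$$\delta=1-2\epsilon,\qquad \lambda=\frac{1-\epsilon}{\epsilon},\qquad \kappa=\frac{1-2\epsilon}{2-2\epsilon},\qquad\text{so that}\quad 1-2\kappa=\frac1\lambda .$$

On binary data, MFA labels an example by the disjunction of the features it is given. We allow any increasing combination.

**Definition 3** *A **rule** of **width** $k$ is a nonconstant, nondecreasing function $\phi(\mathbf x_T)\in\{0,1\}$ with $|T|=k$. It is a **monotonic feature** if $P(y=1\mid\phi=1)>P(y=1\mid\phi=0)$, or equivalently if $\mathrm{Cov}(y,\phi)>0$.*

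**Definition 4** *$K(d,\epsilon)$ is the least $k$ such that, in every increasing problem with $d$ features and dependence parameter $\epsilon$, some rule of width at most $k$ is a monotonic feature.*

Thus $K(d,\epsilon)=1$ exactly when all such problems have the *monotonic feature structure* (MFS) of [9].

## 3 Theory of Increasing Problems

This section determines $K(d,\epsilon)$ up to lower-order terms. The first theorem rests on a limit to compensation. When we switch a set of features on, the others may tend to switch off, but each stays on with probability at least $\epsilon$.

**Theorem 5** *In every increasing problem with dependence parameter $\epsilon$, some conjunction or disjunction of $k=\lceil\kappa(d+1)\rceil$ features is a monotonic feature.*

**Proof.** Let $\bar f(s)$ be the unweighted average of $f$ over examples with $s$ ones. It is nondecreasing, and $\bar f(0)<\bar f(d)$. Let $X=k+\mathrm{Bin}(d-k,\epsilon)$ and $p(s)=P(X=s)$.

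Fix a set $T$ of size $k$, condition on $\mathbf x_T=\mathbf 1$, and reveal the other features one at a time. They can be coupled to lie above independent Bernoulli($\epsilon$) variables. Given $\mathbf x_T=\mathbf 0$, they can be coupled to lie below independent Bernoulli($1-\epsilon$) variables. Averaging over a uniformly random $T$ gives

$$E_T\big[P(y=1\mid\mathbf x_T=\mathbf 1)-P(y=1\mid\mathbf x_T=\mathbf 0)\big]\ \ge\ E\bar f(X)-E\bar f(d-X).$$

The right side equals

$$\sum_{s>d/2}\big(p(s)-p(d-s)\big)\big(\bar f(s)-\bar f(d-s)\big).$$

The term $s=d$ is positive. We claim that $p(s)\ge p(d-s)$ for all $s>d/2$. This is clear if $d-s<k$. Otherwise

$$\frac{p(s)}{p(d-s)}=\prod_{j=d-s}^{s-1}r(j),\qquad r(j)=\frac{d-j}{\lambda(j+1-k)}.$$

The range of $j$ is invariant under $j\mapsto d-1-j$. With $m=(d+1)/2$ and $z=j+1-m$, we have $|z|<m-k$ and

$$r(j)\,r(d-1-j)=\frac{m^2-z^2}{\lambda^2\big((m-k)^2-z^2\big)}\ \ge\ \frac{m^2}{\lambda^2(m-k)^2}\ \ge\ 1,$$

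because $(m-k)/m\le1-2\kappa$. The claim follows.

Hence some $T$ has $P(y=1\mid\mathbf x_T=\mathbf 1)>P(y=1\mid\mathbf x_T=\mathbf 0)$. If the first probability exceeds $P(y=1)$, the conjunction over $T$ is an MF. If not, the second is below $P(y=1)$, and the disjunction is an MF. □

Theorem 5 yields a single MF only when $\delta$ is of order $1/d$ or less. The next theorem reaches order $1/\sqrt d$, and also bounds the strength of the MF.

**Theorem 6** *If $\delta\le1/(5\sqrt d)$, every increasing problem with dependence parameter $\epsilon$ satisfies*

$$\sum_{i=1}^d\mathrm{Cov}(y,x_i)\ \ge\ \frac{\mathrm{Var}(f)}{12}\ >\ 0 .$$

**Proof.** We start with all else held equal, and release the features one at a time.

Fix a context $\omega$ with $r\ge2$ free features. For free $i$ and $j$, put

$$c_i=\mathrm{Cov}(f,x_i\mid\omega),\qquad v_j=\mathrm{Var}(x_j\mid\omega),\qquad \Psi_{ij}=\mathrm{Cov}(x_i,x_j\mid\omega)/v_j .$$

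We first show that for every $j$,

$$\sum_{i\ne j}|\Psi_{ij}|\le(r-1)a_r,\qquad\text{where } a_r=\frac{\delta/\sqrt{r-1}+\delta^2}{1-\delta^2}.\tag{1}$$

Work conditionally on $\omega$. The sum equals $\mathrm{Cov}(Z,x_j)/v_j$, where $Z=\sum_{i\ne j}\pm x_i$ with suitable signs. Each $x_i-1/2$ is a martingale difference of variance at most $1/4$, plus a term of magnitude at most $\delta/2$. So $Z$ has standard deviation at most $(\sqrt{r-1}+\delta(r-1))/2$. In the covariance we may replace $x_j$ by $E[x_j\mid\mathbf x_{-j}]$, whose standard deviation is at most $\delta/2$. Since $v_j\ge(1-\delta^2)/4$, the Cauchy–Schwarz inequality gives (1).

The hypothesis implies $\sum_{r=2}^d a_r\le(2\delta\sqrt d+\delta^2d)/(1-\delta^2)\le11/24$. Hence the products $\Pi_r=\prod_{j=2}^r(1-a_j)^{-1}$ are at most $24/13$.

Now choose the set of $r$ free features uniformly, draw $\omega$ from the problem's distribution, and choose a free $i$ uniformly. Define

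$$S_r=E\,c_i,\qquad N_r=E|c_i|,\qquad V_r=E\,\mathrm{Var}(f\mid\omega).$$

When $r=1$, we have $c_i=v_i\Delta$ and $\mathrm{Var}(f\mid\omega)=v_i\Delta^2$, where $\Delta\in[0,1]$ is the change in $f$ when $x_i$ is switched on. Thus $S_1=N_1\ge V_1$.

Because $x_j$ is binary, the law of total covariance reads

$$c_i=E\big[\mathrm{Cov}(f,x_i\mid\omega,x_j)\mid\omega\big]+\Psi_{ij}c_j .$$

Averaging over pairs $i\ne j$ and using (1), we obtain

$$N_r\le N_{r-1}+a_rN_r,\qquad S_r\ge S_{r-1}-a_rN_r .$$

The first inequality gives $N_r\le\Pi_rN_1$. Since $a_r\Pi_r=\Pi_r-\Pi_{r-1}$, the second then gives $S_d\ge(2-\Pi_d)N_1$.

It remains to bound $N_1$ from below. The law of total variance gives $V_r-V_{r-1}=\frac1rE\sum_jc_j^2/v_j$. The sum $\sum_j c_j^2/v_j$ is at most $\mathrm{Var}(f\mid\omega)$ times the largest eigenvalue of the correlation matrix of the free features. That matrix is similar to $\Psi$, so by (1) the eigenvalue is at most $1+(r-1)a_r$. Therefore $(1-a_r)V_r/r\le V_{r-1}/(r-1)$, and so $\mathrm{Var}(f)/d\le\Pi_dV_1\le\Pi_dN_1$. Finally,

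$$\sum_i\mathrm{Cov}(y,x_i)=dS_d\ \ge\ \Big(\frac2{\Pi_d}-1\Big)\mathrm{Var}(f)\ \ge\ \frac{\mathrm{Var}(f)}{12}.\qquad\square$$

The third theorem shows that neither result can be substantially improved. Its proof occupies Section 4.

**Theorem 7** *For every $\epsilon_0>0$ there is a constant $C$ with the following property. Let $\epsilon_0\le\epsilon<1/2$, and let $k$ be an integer with*

$$1\le k\le\kappa d-C\sqrt{d\log(2+\kappa^2d)} .$$

*Then there is an increasing problem with dependence parameter $\epsilon$, deterministic labels, and $P(y=1)\in[1/4,3/4]$, in which:*

*(a) for every set $T$ of at most $k$ features, $P(y=1\mid\mathbf x_T)$ is strictly decreasing in every feature of $T$;*

*(b) every rule of width at most $k$ has negative covariance with $y$.*

In this problem, switching a feature on never turns a positive example into a negative one. Nevertheless, if MFA is given any $k$ or fewer features, the labels it generates are negatively correlated with the true ones.

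**Corollary 8** *There is an absolute constant $C$ such that $K(d,\epsilon)=1$ for $\delta\le1/(5\sqrt d)$ and $K(d,\epsilon)>1$ for $\delta\ge C/\sqrt d$. Along any sequence with $\delta\sqrt d\to\infty$,*

$$K(d,\epsilon)=(1+o(1))\,\frac{1-2\epsilon}{2-2\epsilon}\,d .$$

**Proof.** Since $\delta/2\le\kappa\le\delta$, Theorems 5–7 give the claims when $\epsilon\ge\epsilon_0$. For smaller $\epsilon$, use $K(d,\epsilon)\ge K(d,\epsilon_0)$. Take $\epsilon_0=1/4$ for the threshold, and let $\epsilon_0\to0$ for the asymptotic formula. □

In particular, when no bound is placed on dependence, the worst-case width is $(1/2+o(1))d$.

### 3.1 Relation to Other Approaches

Downey and Etzioni [9] use bounded feature dependence to limit the information in a labeled example, and take the existence of an MF as a hypothesis. Our theorems say when that hypothesis follows from the informal notion of monotonicity. Altendorf, Restificar and Dietterich [2] use the informal notion directly, as a constraint in supervised learning.

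The closest constructions to Theorem 7 are the repeated Simpson reversals of Pearl [14] and of Dai and Wang [7]. These follow one variable along one sequence of conditioning sets, with no bound on dependence. Conditions that exclude reversal [6, 8, 13] likewise concern one designated variable. In Theorem 7, every feature is reversed, under every conditioning set up to the asymptotically largest possible size.

The classical positive results are the inequalities of Harris [12] and of Fortuin, Kasteleyn and Ginibre [11]. They make increasing functions nonnegatively correlated when the features are independent or positively dependent. Theorems 5 and 6 allow dependence of either sign, and Theorem 7 shows what must be given up in return.

Several of our tools are borrowed. Theorem 5 treats the free features as a Santha–Vazirani source [15], and its binomial comparison is of the type introduced by Simmons [16]. Bound (1) is a spectral independence bound in the sense of [4], and the recursion for $V_r$ is the local-to-global argument of [1, 4]. The recursion for $S_r$ and $N_r$ adapts the trickle-down identity (see [3]) to track signs. Lemma 11 below uses a covariance estimate of the kind due to Föllmer [10], proved by path coupling [5].

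## 4 A Problem in Which Every Sign Is Wrong

This section proves Theorem 7. The distribution holds the total number of ones near $d/2$, and spends almost all of its permitted dependence on doing so. The concept is a threshold on that total, with a zigzag boundary. The remaining dependence moves examples to the negative side of the zigzag as the total rises. The zigzag is so fine that no context of fewer than $k$ features reveals much about an example's position along it.

### 4.1 Construction

Below, $c$ and $C'$ denote positive constants that depend only on $\epsilon_0$ and may change between occurrences. Fix a small $\gamma>0$ with $\gamma^2\le\epsilon_0/16$. Lemma 10 imposes one more upper bound on $\gamma$, depending only on $\epsilon_0$. The constant $C$ is chosen last.

Since $k\ge1$, taking $C$ large makes both $\kappa^2d$ and $d$ as large as we wish. Put

$$\ell=\log(2+\kappa^2d),\qquad R=2\big\lfloor\gamma\sqrt{d/\ell}\big\rfloor,\qquad Q=16R .$$

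For large $C$ we have $\ell\ge1$ and

$$R\ge100,\qquad R^2\le\epsilon d/4,\qquad \kappa-k/d\ge30/R .\tag{2}$$

Call the first $\lfloor d/2\rfloor$ features the *first half*. Let $t$ be the number of ones in the first half, and let $u=\sum_ix_i-\lfloor d/2\rfloor$. Define the zigzag

$$g(t)=\mathrm{dist}(t,4Q\mathbb Z)-Q .$$

In each period of length $4Q$, it takes the values $\pm Q$ once and each integer between them twice. The label is

$$y=1\quad\text{iff}\quad u+g(t)\ge0 .$$

Switching a feature on raises $u$ by one and changes $g(t)$ by at most one, so $y$ is nondecreasing in every feature.

Let $\psi(u)$ be $u/R$ clipped to $[-1,1]$, and put

$$\rho=\frac{1+2/R}{\lambda},\qquad h(u,t)=1-\frac{\psi(u)g(t)}{2Q}\in\Big[\frac12,\frac32\Big].$$

We have $\rho\le1$, since $\lambda\ge1+2\kappa$ and $\kappa\ge30/R$. Define distributions on $\{0,1\}^d$ by

$$\nu(\mathbf x)\propto\rho^{|u|},\qquad \mu(\mathbf x)\propto\rho^{|u|}h(u,t).$$

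The problem draws its examples from $\mu$. The distribution $\nu$ is exchangeable and serves as a reference.

Changing one feature changes $h$ by at most $1/(2R)+1/(2Q)$, and hence by a factor less than $1+2/R$. It therefore changes $\mu$ by a factor less than $(1+2/R)/\rho=\lambda$. So $\mu$ has dependence parameter $\epsilon$, and so does $\nu$.

Regard $y$ and $h$ as functions of $(u,t)\in\mathbb Z^2$. For fixed $u$, the average of $h$ over a period in $t$ is 1. Let $F(u)\in[0,1]$ be the corresponding average of $hy$. For $|u|\le R$, a period contains $2(Q+u)+1$ points with $y=1$, and the values of $g$ at these points sum to $Q^2-u(u+1)$. Thus

$$F(u)=\frac12+\frac{2u+1}{4Q}-\frac u{8R}+\frac{u^2(u+1)}{8RQ^2}\qquad(|u|\le R).$$

On this range $|F-1/2|\le1/5$. Moreover, for $-R\le u<R$,

$$F(u+1)-F(u)\le\frac1{32R}-\frac1{8R}+\frac3{2048R}\le-\frac1{12R}.\tag{3}$$

For arbitrary $u$, raising $u$ by one changes $h$ by at most $1/(2R)$ and changes $y$ at no more than two points per period. Hence

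$$|F(u+1)-F(u)|\le1/R .\tag{4}$$

### 4.2 Three Estimates

In Lemmas 9 and 10, $\omega$ is a context of at most $k-1$ features, $i$ is a free feature, and all probabilities refer to $\nu$ conditioned on $\omega$.

Let $n$ be the number of free features, of which $n_1$ are in the first half and $n_2$ in the second. Let $m$ be the number of free ones that makes $u=0$. Each of $m$, $n-m$, $n_1$ and $n_2$ lies between $(d+1)/2-k$ and $(d+1)/2$. So each is at least $d/(2\lambda)\ge\epsilon d/2$. By (2), the ratio of any two of them is at most

$$\frac1{1-2k/d}\le\frac{\lambda}{1+60/R}.\tag{5}$$

The first lemma says that no such context can push $u$ out of the range where $F$ decreases.

**Lemma 9** *We have $P(u=j)\le e^{-40|j|/R}$, $Eu^2\le2R^2$, and $P(|u|>R)\le8e^{-20}$. Furthermore,*

$$\mathrm{Cov}(F(u),x_i)\le-b,\qquad\text{where } b=\frac{c_0}{\kappa^2Rd}$$

*and $c_0>0$ depends only on $\epsilon_0$.*

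**Proof.** Write $q(j)=P(u=j)\propto\binom n{m+j}\rho^{|j|}$ and $\sigma^2=\mathrm{Var}(u)$. For $j\ge0$ in the support, (5) and $R\ge100$ give

$$\frac{q(j+1)}{q(j)}=\rho\,\frac{n-m-j}{m+j+1}\le\frac{1+2/R}{1+60/R}\le e^{-40/R}.$$

The same decay holds to the left of zero, which proves the first claim. Comparing each $j$ satisfying $|j|>R$ with the integer $R/2$ steps closer to zero, we get

$$E[u^2;\,|u|>R]\le4e^{-20}Eu^2 .\tag{6}$$

This implies the second and third claims.

Next, let $j'$ be $j/2$ rounded toward zero. Then $q(j')\ge q(j)$, and $j^2/4\le2(j-Eu)^2+2(j'-Eu)^2$. Each integer equals $j'$ for at most two nonzero $j$. Summing over $j\ne0$ with weights $q(j)$ gives

$$Eu^2\le24\sigma^2 .\tag{7}$$

We now bound $\sigma$ from below. Let $J=\lceil1/\kappa\rceil$. Since $\kappa^2d$ is large, $J\le\kappa\epsilon d/2$. So for $0\le j<J$,

$$\frac{q(j+1)}{q(j)}\ge\lambda^{-2}\,\frac{1-\kappa}{1+\kappa}\ge\lambda^{-3}.$$

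As $\lambda=1+2\kappa\lambda\le e^{2\kappa/\epsilon}$, it follows that $q(j)\ge e^{-12/\epsilon}q(0)$ for $0\le j\le J$. If $q(0)\ge1/(4J)$, this gives $Eu^2\ge cJ^2$. Otherwise $P(|u|<J)\le1/2$, because $q(0)$ is the largest probability, and again $Eu^2\ge cJ^2$. By (7), $\sigma^2\ge c/\kappa^2$.

Finally, let $u'$ be an independent copy of $u$. By (3) and (4),

$$
\begin{aligned}
\mathrm{Cov}(F(u),u)&=\tfrac12E\big[(F(u)-F(u'))(u-u')\big]\\
&\le-\frac{\sigma^2}{12R}+\frac{13}{24R}\,E\big[(u-u')^2;\ \max(|u|,|u'|)>R\big].
\end{aligned}
$$

The last expectation is at most $8E[u^2;|u|>R]$, which is at most $768e^{-20}\sigma^2$ by (6) and (7). So $\mathrm{Cov}(F(u),u)\le-\sigma^2/(13R)$. By exchangeability, $\mathrm{Cov}(F(u),x_i)=\mathrm{Cov}(F(u),u)/n$. □

The second lemma says that position along the zigzag is nearly invisible.

**Lemma 10** *Suppose $|\chi(u,t)|\le3$, and for each $u$ the function $\chi(u,\cdot)$ has period $4Q$ and average zero. Then $|E\chi|\le1/100$ and $|\mathrm{Cov}(\chi,x_i)|\le\epsilon_0^2\,b$.*

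**Proof.** Put $\alpha=e^{-2\ell}=(2+\kappa^2d)^{-2}$. Condition first on a value of $u$ with $|u|\le\epsilon d/4$. Up to a shift, $t$ is then hypergeometric. Call its mean $\bar t(u)$. Its variance is

$$\tau^2=\frac{n_1n_2(m+u)(n-m-u)}{n^2(n-1)}\in[cd,d].$$

Every hypergeometric variable is distributed as a sum of independent Bernoulli variables [18]. If $B$ is Bernoulli with variance $v$, then

$$|Ee^{\mathrm i\theta B}|\le e^{-v(1-\cos\theta)},\qquad |E[(B-EB)e^{\mathrm i\theta B}]|\le v|\theta| .$$

For $|\theta|\le\pi$ we have $1-\cos\theta\ge\theta^2/5$, so

$$|E[e^{\mathrm i\theta t}\mid u]|\le e^{-\tau^2\theta^2/5},\qquad |E[(t-\bar t)e^{\mathrm i\theta t}\mid u]|\le2\tau^2|\theta|e^{-\tau^2\theta^2/5}\le3\tau e^{-\tau^2\theta^2/10}.$$

The Fourier expansion of $\chi(u,\cdot)$ has coefficients of magnitude at most 3, at frequencies $\theta_j=\pi j/(2Q)$ with $0<|j|\le2Q$. If $\gamma$ is small enough, then $\tau^2\theta_j^2/10\ge2\ell j^2$. Summing over $j$ gives

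$$|E[\chi\mid u]|\le C'\alpha,\qquad |E[\chi\,(t-\bar t)\mid u]|\le C'\alpha\sqrt d .\tag{8}$$

For $i$ in the first half, symmetry gives

$$E[x_i\mid u,t]-Ex_i=\frac{u-Eu}{n}+\frac{t-\bar t(u)}{n_1}.$$

For $i$ in the second half, replace $n_1$ by $-n_2$. Multiply by $\chi$ and take expectations. Since $E|u-Eu|\le\sqrt2R\le\sqrt d$, (8) shows that the values $|u|\le\epsilon d/4$ contribute at most $C'\alpha/\sqrt d$ in magnitude. By Lemma 9, the other values have total probability at most $(d+1)e^{-10\epsilon\sqrt d}$, which is less than $\alpha/\sqrt d$ for large $d$.

Hence $|E\chi|\le C'\alpha$ and $|\mathrm{Cov}(\chi,x_i)|\le C'\alpha/\sqrt d\le C'b/(\kappa^2d)$, where we used $R\le\sqrt d$. Both claims follow once $\kappa^2d$ is large. □

The third lemma lets us pass from single features to arbitrary rules. A function is *$L$-Lipschitz* if changing one feature changes it by at most $L$.

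**Lemma 11** *Consider an exchangeable distribution on $\{0,1\}^k$ with full support. Let $A=\sum_ix_i$ and $\pi(a)=P(x_1=1\mid A-x_1=a)$. Suppose that $(k-1)|\pi(a+1)-\pi(a)|\le\beta$ for all $a$, where $0\le\beta<1$. Then every rule $\phi$ has $\mathrm{Cov}(\phi,A)>0$, and every $L$-Lipschitz $\xi$ satisfies*

$$\mathrm{Cov}(\phi,\xi)\le\frac{2L}{1-\beta}\,\mathrm{Cov}(\phi,A).$$

**Proof.** Let $\mathcal Lw=\sum_i(w-E[w\mid\mathbf x_{-i}])$, and let $\partial_iw$ be the change in $w$ when $x_i$ is switched on. Then $E\mathcal Lw=0$ and

$$E[\phi\,\mathcal Lw]=\sum_iE\big[\mathrm{Var}(x_i\mid\mathbf x_{-i})\,\partial_i\phi\,\partial_iw\big].\tag{9}$$

The operator $\mathcal P=I-\mathcal L/k$ resamples one random feature. Apply it to two neighboring points, using the same feature and an optimal coupling. Their expected Hamming distance becomes at most $1-(1-\beta)/k$, so $\mathcal P$ shrinks Lipschitz constants by this factor. Therefore

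$$w=\frac1k\sum_{j\ge0}\mathcal P^j(\xi-E\xi)$$

converges, is $L/(1-\beta)$-Lipschitz, and solves $\mathcal Lw=\xi-E\xi$. Since $\partial_i\phi\ge0$ and $\partial_iA=1$, (9) gives

$$\mathrm{Cov}(\phi,\xi)\le\frac L{1-\beta}\,\mathrm{Cov}(\phi,\mathcal LA),\qquad \mathrm{Cov}(\phi,\mathcal LA)>0 .$$

Now $\mathcal LA=A-\sum_i\pi(A-x_i)$ is a function of $A$ whose increments are at most $1+\beta<2$. So $2A-\mathcal LA$ is a nondecreasing function of $A$. By exchangeability, so is $E[\phi\mid A]$. Two nondecreasing functions of one variable have nonnegative covariance, and hence $\mathrm{Cov}(\phi,\mathcal LA)\le2\,\mathrm{Cov}(\phi,A)$. □

### 4.3 Proof of Theorem 7

Fix a context $\omega$ of at most $k-1$ features. Let $p=P_\mu(y=1\mid\omega)$, and define $\chi$ by

$$h\,(y-p)=F(u)-p+\chi(u,t).$$

Then $\chi$ satisfies the hypothesis of Lemma 10. The left side has mean zero under $\nu(\cdot\mid\omega)$. Therefore, for every function $\phi$,

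$$E_\nu[h\mid\omega]\ \mathrm{Cov}_\mu(y,\phi\mid\omega)=\mathrm{Cov}_\nu(F(u),\phi\mid\omega)+\mathrm{Cov}_\nu(\chi,\phi\mid\omega).\tag{10}$$

**Class balance.** For the empty context, $p=E_\nu F+E_\nu\chi$. By Lemmas 9 and 10, $|p-1/2|\le1/5+8e^{-20}+1/100<1/4$. In particular $y$ is nonconstant, so the problem is increasing.

**Part (a).** Take $\phi=x_i$ for a free feature $i$. By the same lemmas, the right side of (10) is at most $-b+\epsilon_0^2b<0$. This holds for every context of at most $k-1$ features, which is the assertion of (a).

**Part (b).** Take the empty context in (10), and let $\phi$ be a rule on a set $T$. Enlarging $T$ if necessary, assume $|T|=k$. Put

$$A=\sum_{i\in T}x_i,\qquad G=E_\nu[F(u)\mid\mathbf x_T],\qquad \xi=E_\nu[\chi\mid\mathbf x_T].$$

For any variable $Z$ and any $i\in T$,

$$\partial_iE_\nu[Z\mid\mathbf x_T]=\frac{\mathrm{Cov}_\nu(Z,x_i\mid\mathbf x_{T\setminus\{i\}})}{\mathrm{Var}_\nu(x_i\mid\mathbf x_{T\setminus\{i\}})},$$

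and the denominator lies in $[\epsilon/2,1/4]$. By exchangeability and Lemma 9, $G$ is a function of $A$ with increments at most $-4b$. Since $E_\nu[\phi\mid A]$ is nondecreasing,

$$\mathrm{Cov}_\nu(\phi,G)\le-4b\,\mathrm{Cov}_\nu(\phi,A).$$

By Lemma 10, $\xi$ is $L$-Lipschitz with $L=2\epsilon_0^2b/\epsilon\le2\epsilon b$.

We check that Lemma 11 applies to the marginal of $\nu$ on $T$ with $\beta=1-2\epsilon$. There is nothing to check if $k=1$. Otherwise, fix $k-2$ features of $T$, of which $a$ are ones. The $n=d-k+2$ free features are exchangeable. Each has variance $v\ge\epsilon/2$, and each pair has covariance $v(\pi(a+1)-\pi(a))$. The conditional variance of $u$ is therefore

$$\sigma^2=nv\big(1+(n-1)(\pi(a+1)-\pi(a))\big).$$

By Lemma 9 and (2), $0\le\sigma^2\le2R^2\le2nv$. Hence

$$(k-1)|\pi(a+1)-\pi(a)|\le\frac{k-1}{d-k+1}\le\frac\kappa{1-\kappa}=1-2\epsilon .$$

Lemma 11 now gives $\mathrm{Cov}_\nu(\phi,\xi)\le2b\,\mathrm{Cov}_\nu(\phi,A)$. The right side of (10) is thus at most $-2b\,\mathrm{Cov}_\nu(\phi,A)<0$. □

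## 5 Conclusions

Knowing that every feature helps, all else being equal, guarantees a monotonic feature only while feature dependence is of order $1/\sqrt d$. With more dependence, a rule may need asymptotically $\frac{1-2\epsilon}{2-2\epsilon}d$ features before it points the right way, and that many always suffice.

These are worst-case results for binary features, and the rule in Theorem 5 may differ from a constant only on rare examples. The exact constant in the $1/\sqrt d$ threshold and the second-order term of $K(d,\epsilon)$ remain open.

## References

[1] V. L. Alev and L. C. Lau. Improved analysis of higher order random walks and applications. In *STOC*, 2020.

[2] E. E. Altendorf, A. C. Restificar, and T. G. Dietterich. Learning from sparse data by exploiting monotonicity constraints. In *UAI*, 2005.

[3] N. Anari, F. Koehler, and T.-D. Vuong. Trickle-down in localization schemes and applications. In *STOC*, 2024. arXiv:2407.16104.

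[4] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

[5] R. Bubley and M. Dyer. Path coupling: A technique for proving rapid mixing in Markov chains. In *FOCS*, 1997.

[6] J. Cornfield, W. Haenszel, E. C. Hammond, A. M. Lilienfeld, M. B. Shimkin, and E. L. Wynder. Smoking and lung cancer: Recent evidence and a discussion of some questions. *Journal of the National Cancer Institute*, 22:173–203, 1959.

[7] G. Dai and W. Wang. Simpson's paradox with any given number of factors. arXiv:2502.12864, 2025.

[8] P. Ding and T. J. VanderWeele. Sensitivity analysis without assumptions. *Epidemiology*, 27:368–377, 2016.

[9] D. Downey and O. Etzioni. Look Ma, no hands: Analyzing the monotonic feature abstraction for text classification. In *NIPS*, 2008.

[10] H. Föllmer. A covariance estimate for Gibbs measures. *Journal of Functional Analysis*, 46:387–395, 1982.

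[11] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22:89–103, 1971.

[12] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[13] B. Knaeble and S. Dutter. Reversals of least-squares estimates and model-independent estimation for directions of unique effects. arXiv:1503.02722, 2015.

[14] J. Pearl. Comment: Understanding Simpson's paradox. *The American Statistician*, 68:8–13, 2014.

[15] M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33:75–87, 1986.

[16] T. C. Simmons. A new theorem in probability. *Proceedings of the London Mathematical Society*, 26, 1894.

[17] E. H. Simpson. The interpretation of interaction in contingency tables. *Journal of the Royal Statistical Society B*, 13:238–241, 1951.

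[18] V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27:734–743, 1982.
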